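# Existence and Uniqueness of Delaunay Weights on Curved Manifolds: A Transition at Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Delaunay weight matrix writes each observation on a Riemannian manifold as a center of mass of a Delaunay simplex formed by the other observations. A recent two-sample test treats this matrix as determined by the sample, and we ask when that is true. We take $n$ independent observations with a continuous density on a smooth $d$-dimensional manifold, and study the rows belonging to a compact region with null boundary on which the density is positive. With probability tending to one, all these rows exist. For $d\ge3$, the expected number of rows with more than one solution is $(\lambda+o(1))n^{1-6/d}$. Here $\lambda$ is an explicit curvature integral, positive unless the curvature is locally constant inside the region. When $\lambda>0$, the probability that all these rows are unique tends to one for $d\le5$ and to zero for $d\ge7$. For $d=6$, the number of ambiguous rows has a Poisson limit that does not depend on the density. On a closed manifold of nonconstant curvature with $d\ge3$, and under the null with comparable sample sizes, the expected range of possible values of the test statistic has exact order $n^{-6/d}$. We also find how often the weights differ from a variational version that is almost surely unambiguous.

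## 1 Introduction

Many statistical procedures begin by turning a sample into a weighted graph. In Euclidean space, an attractive choice is to delete an observation, locate it in the Delaunay triangulation of the remaining ones, and record its barycentric coordinates. These weights need no tuning parameter. For an interior point of a generic sample they exist, are unique, and minimize a weighted sum of squared distances (Rajan, 1994; Abadie and L'Hour, 2021). Gu, Tan and Yin (2024) carried the construction to Riemannian manifolds through the logarithmic map, and built a two-sample test from the resulting *Delaunay weight matrix*. They deduce uniqueness of the matrix from the Delaunay triangulation of a manifold announced by Leibon and Letscher (2000).

That triangulation is known to be delicate. Dense generic samples of a surface have one (Leibon, 1999; Dyer, Zhang and Möller, 2008). In every higher dimension, Boissonnat, Dyer, Ghosh and Martynchuk (2018) constructed arbitrarily dense generic point sets that do not. Positive results in these dimensions follow two routes: (i) the points are perturbed until no simplex is too flat (Boissonnat, Dyer and Ghosh, 2018); or (ii) the simplices are assumed to be thick, in which case their center-of-mass coordinates are well behaved (Dyer, Vegter and Wintraecken, 2015, 2016; von Deylen, 2015). Neither route covers a random sample, which contains very flat simplices. For Poisson samples, Calka, Chapron and Enriquez (2018) obtained curvature expansions for Voronoi cells, assuming that small circumscribed balls are unique.

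The weight matrix asks for less than a triangulation. It only needs each *observation* to lie in exactly one simplex of the others. This suggests a question that, to our knowledge, has not been studied: in which dimensions does a random sample determine its Delaunay weight matrix?

We answer it for regions where the density is continuous and positive. We attach a sign to each simplex that contains a deleted observation and show that the signs sum to one, which gives existence. Uniqueness can fail only when curvature turns a flat simplex inside out. Counting such simplices gives the order $n^{1-6/d}$, its constant, and a Poisson law in dimension six. We then measure the effect on the test statistic and compare the weights with their variational counterpart.

Section 2 sets up the model, and Section 3 introduces the signs and two curvature functionals. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the supplementary material that follows.

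## 2 Sampling Model and Delaunay Weight

### 2.1 Sampling Model

Let $\mathcal M$ be a connected smooth Riemannian manifold without boundary, of dimension $d\ge2$ and with distance $d_{\mathcal M}$. The sample $\mathbb Z=\{z_1,\dots,z_n\}$ is i.i.d. from a distribution $F$ with a continuous density $f$ with respect to volume. We fix a compact set $\mathcal A\subset\mathcal M$ on which $f>0$ and whose boundary has volume zero. These assumptions hold throughout. If $\mathcal M$ is closed and $f>0$, one may take $\mathcal A=\mathcal M$.

The curvature tensor $R$ is normalized so that $R(v,x,x,v)$ is the sectional curvature of an orthonormal pair $v,x$. We write $\omega_d$ for the volume of the unit ball in $\mathbb R^d$, and $\det[a_i]$ for the determinant with rows $a_0,\dots,a_d$.

### 2.2 Delaunay Weight on Manifold

We state the definition of Gu, Tan and Yin (2024) without presupposing a triangulation. Their projection onto the convex hull is not needed for the observations considered here.

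**Definition 1.** A *Delaunay triple* $(p,\tau,c)$ consists of $p\in\mathbb Z$, a set $\tau=\{x_0,\dots,x_d\}\subset\mathbb Z\setminus\{p\}$ and a point $c\in\mathcal M$ such that:

(a) the points of $\tau$ are at a common distance $r$ from $c$, and the open ball $\mathcal B(c,r)$ contains $p$ and no other observation;

(b) $\sum_i w_i\log_p x_i=0$ for some probability vector $w$.

The vector $w$, extended by zeros, is a *Delaunay weight vector* of $p$. The row of $p$ is *ambiguous* if $p$ has more than one such vector.

Condition (b) makes $p$ a center of mass of $\tau$ in the sense of Karcher (1977). A *Delaunay weight matrix* $(\gamma_{ij})$ has a Delaunay weight vector of $z_i$ as its $i$th row. Given group indicators $\delta_i\in\{0,1\}$, the test statistic is
$$T_{\rm DW}=\frac1n\sum_{i\ne j}\gamma_{ij}I(\delta_i=\delta_j).$$

## 3 Inverted Delaunay Simplices

### 3.1 Orientation

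For a small simplex $\tau$ and a nearby point $v$, let
$$J(v)=\det[\,1,\ \log_v x_i\,],$$
computed in an orthonormal frame of a fixed local orientation.

**Definition 2.** The *sign* of a triple $(p,\tau,c)$ is the sign of $J(p)J(c)$. The triple is *inverted* if its sign is negative.

The sign does not depend on the orientation or on the order of the vertices. In Euclidean space $J$ is constant, so no triple is inverted.

The exponent in our main result has a simple heuristic explanation. At scale $r=n^{-1/d}$, curvature changes $J/r^d$ by $O(r^2)$, so only a simplex of relative thickness $O(r^2)$ can be inverted. A fraction of order $r^4$ of Delaunay simplices are that flat. Each of them contains a deleted observation with probability of order $r^2$. One therefore expects $nr^6$ inverted triples.

### 3.2 Curvature Functional

Let $d\ge3$ and $c\in\mathcal M$. Take a unit vector $\nu\in T_c\mathcal M$, a number $h\in(-1,1)$, unit vectors $\theta_0,\dots,\theta_d$ orthogonal to $\nu$, and a probability vector $w$. Put
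$$u_i=h\nu+\sqrt{1-h^2}\,\theta_i,\qquad \bar u=\sum_iw_iu_i,\qquad q(y)=\det[\,1,\ u_i^\perp,\ R(\nu,u_i,u_i,y)\,],$$
where $u_i^\perp\in\mathbb R^{d-1}$ is the component orthogonal to $\nu$. Define
$$\Phi(c)=\frac{\Gamma(d+1+6/d)}{324\,d\,(d+1)!\,\omega_d^{\,d+1+6/d}}\int|q(\bar u)|^3(1-h^2)^{(d+1)(d-3)/2}\,d\nu\,dh\,d\theta\,dw.\tag{1}$$
Spheres carry unnormalized surface measure, and $dw=dw_1\cdots dw_d$.

The function $\Phi^{1/3}$ is a seminorm of the curvature tensor at $c$. By Lemma S2, it vanishes exactly on tensors of constant curvature. Hence $\Phi$ is comparable, with constants depending only on $d$, to the cube of the distance from $R$ to those tensors.

### 3.3 Minimal Discrepancy Weight

Fix a positive $\rho_0$ smaller than the injectivity radius on $\mathcal A$. For $p\in\mathbb Z\cap\mathcal A$, let $w^*(p)$ minimize $\sum_jw_jd_{\mathcal M}(p,z_j)^2$ subject to $\sum_jw_j\log_pz_j=0$. The minimum is over probability vectors on the other observations within distance $\rho_0$.

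This is the Euclidean Delaunay weight of the origin in $T_p\mathcal M$, so it is almost surely unique whenever the constraint is feasible. Working in one tangent space at a time is the idea of the tangential complex of Boissonnat and Ghosh (2014).

For arbitrary unit vectors $u_0,\dots,u_d\in T_c\mathcal M$, put $j(u)=\det[1,u_i]$ and $\bar u=\sum_iw_iu_i$. Let $\phi(y)=R(\bar u,y,y,\bar u)$, and let $\hat\phi$ be the affine function that agrees with $\phi$ at the $u_i$. With $y$ ranging over the unit sphere, define
$$\Psi(c)=\frac{\Gamma(d+2+2/d)}{6\,d\,(d+1)!\,\omega_d^{\,d+2+2/d}}\int j(u)^2\{\hat\phi(y)-\phi(y)\}_+\,dy\,du\,dw.\tag{2}$$

## 4 Theoretical Analysis

We begin with existence, which holds in every dimension.

**Theorem 1.** *For large $n$, the following holds with probability at least $1-n^{-3}$. Every $p\in\mathbb Z\cap\mathcal A$ has finitely many Delaunay triples, and their signs sum to one. In particular, $p$ has a Delaunay weight vector. If $d=2$, or if the curvature is constant near $\mathcal A$, this vector is unique.*

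The proof, in Section S2, identifies the signs with local Brouwer degrees of a vector field.

Let $N_n$ be the number of observations in $\mathcal A$ whose rows are ambiguous.

**Theorem 2.** *Let $d\ge3$ and $\lambda=\int_{\mathcal A}f^{1-6/d}\,\Phi\,d{\rm vol}$. Then $\mathrm E N_n=(\lambda+o(1))\,n^{1-6/d}$, and:*

*(i) if $d\le5$, then $\Pr(N_n\ge1)=(\lambda+o(1))\,n^{1-6/d}$;*

*(ii) if $d=6$, then $N_n$ converges in distribution to a Poisson variable with mean $\int_{\mathcal A}\Phi\,d{\rm vol}$;*

*(iii) if $d\ge7$, then $N_n/n^{1-6/d}\to\lambda$ in $L^1$.*

*Moreover, $\lambda>0$ if and only if $\mathcal A$ has an interior point at which the sectional curvatures are not all equal.*

The proof is given in Sections S3 and S4. It also shows that the ambiguous rows, apart from an expected number $o(n^{1-6/d})$, have two or three weight vectors each.

When $\lambda>0$, almost sure uniqueness fails for all large $n$ in every dimension $d\ge3$. Uniqueness with high probability survives exactly up to $d=5$. The limit in (ii) is unchanged by altering the density or rescaling the metric.

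The competing vectors of a row are typically far apart, so they affect the test statistic. Let $T^+$ and $T^-$ be the largest and smallest values of $T_{\rm DW}$ over all Delaunay weight matrices. Set both to zero if there is no such matrix.

**Theorem 3.** *Let $\mathcal M$ be closed, of dimension $d\ge3$ and of nonconstant curvature. Suppose that both samples are drawn from the same continuous positive density, with sizes $n_1$ and $n-n_1$, and that $n_1/n\to\kappa\in(0,1)$. Then there is $C<\infty$ such that, for large $n$,*
$$C^{-1}n^{-6/d}\le\mathrm E(T^+-T^-)\le Cn^{-6/d}.$$
*In particular, $\sqrt n\,\mathrm E(T^+-T^-)\to0$ if and only if $d\le11$.*

The proof is in Section S5. A permutation test remains valid in any dimension if the matrix is selected from the unlabeled pooled sample. Theorem 3 shows that, from dimension twelve on, a selection that uses the labels can move the statistic on the root-$n$ scale.

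The weights $w^*$ avoid the selection altogether, but they form a different matrix. Let $M_n$ count the observations in $\mathcal A$ that have a Delaunay weight vector other than $w^*$.

**Theorem 4.** *For $d\ge2$,*
$$\mathrm EM_n=\Big(\int_{\mathcal A}f^{1-2/d}\,\Psi\,d{\rm vol}+o(1)\Big)n^{1-2/d},$$
*and $\Psi(c)>0$ if and only if $R\neq0$ at $c$.*

The proof is in Section S6. The variational characterization is thus more fragile than uniqueness, since it already fails on a round sphere. A count of similar type, comparing two conformally equivalent metrics, appears in Benjamini and Schramm (1998).

## 5 Examples

### 5.1 Flat Data

The manifold simulated by Gu, Tan and Yin (2024) is a product of curves and a Euclidean space. It is intrinsically flat, so their experiments could not reveal these effects. Their default algorithm first embeds the data in Euclidean space. Our results concern the intrinsic matrix that this algorithm approximates.

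### 5.2 Planar Shapes

The shapes of $k$ planar landmarks form the complex projective space of real dimension $2k-4$ (Kendall, 1984). Its curvature is nonconstant for $k\ge4$. Take any continuous positive density.

- With four landmarks, an ambiguous row occurs with probability of order $n^{-1/2}$.
- With five landmarks, this probability tends to a limit in $(0,1)$ that is the same for all densities.
- With six or more landmarks, it tends to one.

### 5.3 Diffusion Tensors

The positive definite $3\times3$ matrices with the affine-invariant metric form a six-dimensional manifold with unique geodesics. It is homogeneous and has nonconstant curvature, so $\Phi$ is a constant $\Phi_0>0$. By Theorem 2,
$$\Pr(N_n=0)\to\exp\{-\Phi_0\,{\rm vol}(\mathcal A)\}.$$
If $f>0$ everywhere, we may take $\mathcal A$ to be an arbitrarily large ball. Hence some row is ambiguous with probability tending to one.

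## 6 Discussions

We have shown that, where the density is continuous and positive, Delaunay weights exist with high probability in all dimensions. Under nonconstant curvature they are unique with high probability only below dimension six. For theoretical work on curved manifolds, one should either fix a label-free selection rule or use $w^*$.

Several questions remain. First, we have not evaluated (1) numerically, so we do not know at what sample sizes the ambiguity becomes visible. Second, our results exclude the edge of the support, where the projection convention matters. Finally, it would be useful to know whether an infinite value of $\int_{\{f>0\}} f^{1-6/d}\,\Phi\,d{\rm vol}$ can destroy uniqueness in dimensions three to five.

---

## Supplementary Material

### S1 Preliminary Estimates

Fix a compact neighborhood $\mathcal A'$ of $\mathcal A$ on which $f>0$. All constants are uniform over $\mathcal A'$, and $n$ is large.

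**Expansions.** Put $D(v,x)=d_{\mathcal M}(v,x)^2/2$. In normal coordinates, for $|v|,|x|\le\rho$, we have the standard expansion
$$D(v,x)=\tfrac12|v-x|^2-\tfrac16R(v,x,x,v)+O(\rho^5).\tag{S1}$$
The remainder is smooth, and its derivatives of order $k\le5$ are $O(\rho^{5-k})$. The covector of $\log_vx$ is
$$\xi(v,x)=-\nabla_vD(v,x)=x-v+\tfrac13R(\cdot,x,x,v)+O(\rho^4).\tag{S2}$$
Therefore $J(v)=(1+O(\rho^2))\det[1,\xi(v,x_i)]$.

**Dense samples.** Let $r_n=(L\log n/n)^{1/d}$. Let $\mathcal E$ be the event that every open ball of radius $r_n/2$ centered in $\mathcal A'$ contains at least two observations. For large $L$, a covering argument gives $\Pr(\mathcal E^c)\le n^{-3}$.

Call a triple *small* if $p\in\mathcal A$ and $r\le r_n$. A ball of radius at least $r_n$ that contains $p\in\mathcal A$ also contains a ball of radius $r_n/2$ centered within $r_n/2$ of $p$. So on $\mathcal E$ all triples with $p\in\mathcal A$ are small.

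**General position.** Almost surely, the following hold for nearby observations in $\mathcal A'$.

(G1) If several observations are at the same small positive distance from a point $c$, their logarithms at $c$ are affinely independent.

(G2) At an observation $p$, the logarithms of any $d$ other observations are linearly independent, and those of any $d+1$ are affinely independent.

Property (G2) follows from the existence of a density. For (G1), the map $(x,c,a)\mapsto(D(c,x_i)-a)_i$ is a submersion in $x$ when all $x_i\ne c$. By parametric transversality, for almost every $x$, zero is a regular value of this map as a function of $(c,a)$. Its differential has rows $-(\log_cx_i,1)$, which gives (G1).

By (G2), the weights of a small triple are positive and are determined by $(p,\tau)$. Different simplices therefore give different weight vectors.

### S2 Proof of Theorem 1

Work on $\mathcal E$, in normal coordinates at $p$. Let $y_j$ be the other observations within distance $5r_n$, and let $\Omega=\{|v|\le3r_n\}$. For $v\in\Omega$, let $\mathcal N(v)$ be the set of points of $\mathbb Z\setminus\{p\}$ nearest to $v$. These points satisfy $|y_j-v|\le r_n$.

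**The centers.** Consider the closed set $\mathcal C=\{v\in\Omega:0\in{\rm conv}\,\mathcal N(v)\}$. By (G1) and (G2), each $c\in\mathcal C$ has exactly $d+1$ nearest points, and $J(c)\neq0$. The inverse function theorem shows that $c$ is isolated in $\mathcal C$, so $\mathcal C$ is finite.

If $\sum_jw_jy_j=0$ on $\mathcal N(c)$, strict convexity of $D(c,\cdot)$ along geodesics from $p$ gives $D(c,p)<\sum_jw_jD(c,y_j)$. So the ball at $c$ contains $p$. Thus $\mathcal C$ is exactly the set of centers of the triples of $p$.

**The total degree.** Define
$$V_t(v)=\frac{\sum_jy_je^{-tD(v,y_j)}}{\sum_je^{-tD(v,y_j)}}.$$
If $t\to\infty$ and $v_t\to v$, every limit point of $V_t(v_t)$ lies in ${\rm conv}\,\mathcal N(v)$. Hence, for large $t$, we have $\langle V_t(v),v\rangle>0$ on $\partial\Omega$, and $V_t$ has degree one on $\Omega$. For the same reason, its zeros lie in prescribed small disjoint balls $U_c$ around the points $c\in\mathcal C$.

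**The local degrees.** Let $V_t^c$ be defined in the same way, using only $\tau=\mathcal N(c)$. On $U_c$ the other observations are uniformly farther away, so $V_t-V_t^c\to0$ uniformly. Both fields stay bounded away from zero on $\partial U_c$. They therefore have the same degree on $U_c$.

The equation $V_t^c(v)=0$ says that $tD(v,y_j)+\log w_j$ is constant over $\tau$. Since $J(c)\ne0$, for large $t$ it has exactly one solution in $U_c$, and this solution tends to $c$. Write $\xi_j=\xi(v,y_j)$ and $\bar\xi=\sum_jw_j\xi_j$. The derivative of $V_t^c$ at the solution is $t\sum_jw_jy_j(\xi_j-\bar\xi)^{\mathsf T}$. Its determinant is
$$t^d\det\sum_jw_j\binom1{y_j}\binom1{\xi_j}^{\!\mathsf T}=t^d\Big(\prod_jw_j\Big)\det[1,y_j]\,\det[1,\xi_j].$$
For large $t$ this has the sign of $J(p)J(c)$. Adding the local degrees proves that the signs sum to one.

It remains to exclude inverted triples in the two special cases.

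**Surfaces.** Let $d=2$ and use normal coordinates at $c$. By (S1), the curve $u\mapsto\xi(p,ru)/r$, $|u|=1$, is $O(r^2)$-close in $C^2$ to a translated unit circle. It is thus strictly convex, and it preserves the orientation of every three points. So $J(p)J(c)>0$.

**Constant curvature.** Realize a neighborhood as part of a sphere, a hyperboloid or an affine hyperplane not through the origin in $\mathbb R^{d+1}$. For nearby points $o,x$ we have $x=\alpha o+\beta\log_ox$, where $\alpha,\beta>0$ depend only on $d_{\mathcal M}(o,x)$. Up to a fixed positive factor, it follows that
$$\det[x_i]=\det[\alpha_i,\ \beta_i\log_ox_i].$$
For $o=c$, the right side is $\alpha\beta^dJ(c)$. For $o=p$, the first-column cofactors of $[1,\log_px_i]$ are $w_iJ(p)$. The right side is then $J(p)(\prod_k\beta_k)\sum_iw_i\alpha_i/\beta_i$. Again $J(p)J(c)>0$. ∎

### S3 An Integral Formula

Parametrize a small triple by $(c,r,u,w)$. Here $x_i=\exp_c(ru_i)$ with $|u_i|=1$, and $p$ is the center of mass with weights $w$. Then $J(c)=r^dj(u)$, and we put $j_p=J(p)/r^d$.

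Use normal coordinates at $c$. By (S2), $p=r\bar u+O(r^3)$ and
$$j_p=(1+O(r^2))\det\big[\,1,\ u_i+\tfrac{r^2}3R(\cdot,u_i,u_i,\bar u)+O(r^3)\,\big].\tag{S3}$$
In particular, $|j_p-j(u)|\le Cr^2$.

**Lemma S1.** *Let $H\ge0$ be a measurable function of a triple and of the sample. The expected sum of $H$ over small triples equals*
$$\frac{n!}{(n-d-2)!\,(d+1)!}\int_{r\le r_n,\ p\in\mathcal A}(1+O(r^2))\,r^{d^2+d-1}|j(u)j_p|\,f(p)\prod_if(x_i)\,\{1-F(\mathcal B(c,r))\}^{n-d-2}\,\bar H\,dc\,dr\,du\,dw.$$
*Here $\bar H$ is the mean of $H$ when the other observations are conditioned to avoid $\mathcal B(c,r)$.*

*Proof.* The first step is the Riemannian Blaschke–Petkantschin change of variables $(c,r,u)\mapsto(x_i)$, as in Calka, Chapron and Enriquez (2018). By the first variation formula, the radial component of the variation of $x_i$ is $dr+\langle dc,u_i\rangle$. Varying $u_i$ moves $x_i$ tangentially, with Jacobian $r^{d-1}(1+O(r^2))$. The total Jacobian is thus $r^{d^2-1}|j(u)|(1+O(r^2))$.

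Next, differentiating $\sum_iw_i\log_px_i=0$ gives
$$\sum_idw_i\log_px_i=(I+O(r^2))\,dp.$$
So $w\mapsto p$ has Jacobian $|J(p)|(1+O(r^2))$.

The area formula counts every preimage, so no uniqueness of circumcenters is needed. The remaining factors count the choices of $(p,\tau)$ and give the probability that the other observations avoid the ball. ∎

**Lemma S2.** *Let $d\ge3$. If all sectional curvatures at $c$ are equal, then $\Phi(c)=0$. Otherwise $\Phi(c)>0$, and $q(\nu)\ne0$ for almost every $(\nu,h,\theta)$.*

*Proof.* If the curvature is a constant $K$, then $R(\nu,u_i,u_i,\bar u)=Kh(1-\langle u_i,\bar u\rangle)$. This is affine in $u_i^\perp$, so $q(\bar u)=0$.

In general, $R(\nu,u_i,u_i,\nu)=(1-h^2)K(\nu,\theta_i)$, where $K(\cdot,\cdot)$ is the sectional curvature. Suppose that $q(\nu)$ vanishes identically. Then each $K(\nu,\cdot)$ is affine on the unit sphere of $\nu^\perp$. Being even, it is a constant $k(\nu)$. Symmetry gives $k(\nu)=k(\theta)$ for orthogonal $\nu,\theta$. Any two vectors have a common orthogonal unit vector, so $k$ is constant.

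Consequently, in the nonconstant case $q(\nu)$ is not identically zero. Its square is real analytic on a connected parameter space, so it is nonzero almost everywhere.

Finally, $q$ is linear, and generically the affine hull of the $u_i$ contains $h\nu$. If $q(\bar u)=0$ for all $w$, then $hq(\nu)=0$. Hence $\Phi(c)>0$ in the nonconstant case. ∎

Lemma S2 and the continuity of $\Phi$ give the last assertion of Theorem 2.

### S4 Proof of Theorem 2

Put $\mu_n=n^{1-6/d}$, and let $I_n$ be the number of small inverted triples.

**Step 1: the mean of $I_n$.** Let $\{\langle\nu,\cdot\rangle=h\}$ be the hyperplane through $u_0,\dots,u_{d-1}$. Write these vectors as in Section 3.2, and let $\Delta=|\det[1,u_i^\perp]_{i<d}|$. We use the classical formula (Miles, 1971)
$$du_0\cdots du_{d-1}=\tfrac12\Delta\,(1-h^2)^{d(d-3)/2}\,d\nu\,dh\,d\theta_0\cdots d\theta_{d-1}.$$
It follows from the coarea formula. Indeed, $(\nu,h)\mapsto(\langle\nu,u_i\rangle-h)_{i<d}$ has two zeros, each with Jacobian $\Delta$.

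Write the last vector as $h'\nu+\sqrt{1-h'^2}\,\theta_d$, and orient $T_c\mathcal M$ so that $\nu$ is the last axis. Then $|j(u)|=\Delta|h'-h|$. Replacing $h'$ by $b=j(u)/r^2$ cancels $\Delta$:
$$du=\tfrac12r^2(1-h^2)^{d(d-3)/2}(1-h'^2)^{(d-3)/2}\,d\nu\,dh\,d\theta\,db.\tag{S4}$$
Since $d\ge3$, this density is at most $r^2/2$. By (S3), an inverted triple has $|b|\le C$ and $|j(u)j_p|\le Cr^4$.

Set $r=tn^{-1/d}$, and fix $\zeta=(c,t,\nu,h,\theta,w,b)$ with $\Delta>0$. As $n\to\infty$, we have $h'\to h$. From now on, $u_i$ denotes the limiting vector of Section 3.2. In normal coordinates at $c$, we have $x_i/r\to u_i$ and $p/r\to\bar u$.

In the limit, the $\nu$-column of the determinant (S3) is a multiple of the constant column. Only the perturbation of that column contributes at order $r^2$, so
$$j_p/r^2\to b+q(\bar u)/3.$$
Lemma S1 now gives $\mathrm EI_n=\mu_n\int g_n\,d\zeta$, where
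$$0\le g_n\le C\,I(c\in\mathcal A',\,|b|\le C)\,t^{d^2+d+5}e^{-t^d/C}.\tag{S5}$$
Almost everywhere, $g_n$ converges to
$$g=\frac{I(c\in\mathcal A)f(c)^{d+2}}{2(d+1)!}\,t^{d^2+d+5}e^{-\omega_df(c)t^d}(1-h^2)^{(d+1)(d-3)/2}\,\big[b\{b+q(\bar u)/3\}\big]_-,$$
where $[\cdot]_-$ denotes the negative part.

The integral of the last factor over $b$ is $|q(\bar u)|^3/162$. The integral over $t$ is $d^{-1}\Gamma(d+1+6/d)\{\omega_df(c)\}^{-d-1-6/d}$. Comparing with (1) gives $\int g=\lambda$. By dominated convergence,
$$\mathrm EI_n=(\lambda+o(1))\mu_n.\tag{S6}$$

Call $\zeta$ *regular* if $q(\nu)\ne0$ and any $d$ of the points $u_0,\dots,u_d,\bar u$ are affinely independent. By Lemma S2, almost every $\zeta$ with $g(\zeta)>0$ is regular.

**Step 2: circumcenters.** Fix a regular $\zeta$. We claim that, for large $n$, any two distinct circumcenters $v,v'$ of $\tau$ with radii at most $r_n$ satisfy $J(v)J(v')<0$.

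Use normal coordinates at $c$. Put $s=|v'-v|$, $e=(v'-v)/s$ and $k_i=R(e,x_i,x_i,e)$. By (S1), the second derivative of $D(\cdot,x_i)$ along the segment from $v$ to $v'$ is $1-k_i/3+O(r_n^3)$. The increment $D(v',x_i)-D(v,x_i)$ does not depend on $i$. Taylor's formula therefore gives
$$\langle\xi(v,x_i),e\rangle=a-\tfrac s6k_i+O(sr_n^3),\qquad\langle\xi(v',x_i),e\rangle=a'+\tfrac s6k_i+O(sr_n^3),\tag{S7}$$
with $a,a'$ independent of $i$.

Together with (S2), this shows that $\langle x_i-x_0,e\rangle=O(r_n^3)=o(r)$. The $u_i$ affinely span a hyperplane with normal $\nu$. So $e$ approaches $\{\nu,-\nu\}$, uniformly over the possible pairs $v,v'$.

Take $e$ as the last axis, and let $x_i^\perp$ be the component orthogonal to $e$. From (S2) and (S7),
$$\det[1,\xi(v,x_i)]=-\tfrac s6\{G+O(r_n^{d+2})\},\qquad\det[1,\xi(v',x_i)]=\tfrac s6\{G+O(r_n^{d+2})\},$$
where $G=\det[1,x_i^\perp,k_i]$. Now $|G|/r^{d+1}\to|q(\nu)|>0$, while $r_n^{d+2}=o(r^{d+1})$. This proves the claim.

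It follows that $\tau$ has at most two such circumcenters, and that at most one of them gives an inverted triple with $p$.

**Step 3: isolation.** Call a small inverted triple $(p,\tau,c)$ *clean* if:

- $\tau$ has at most two circumcenters with radii at most $r_n$;
- no other small inverted triple $(p',\tau',c')$ has $d_{\mathcal M}(p,p')\le5r_n$.

We show that, for regular $\zeta$, the triple is clean with conditional probability tending to one.

Call the points of $\tau\cup\{p\}$ *old* and the other observations *new*. Conditionally, the new points are i.i.d. with bounded density near $c$. Call $d+1$ observations in $\mathcal B(c,10r_n)$ *flat* if their determinant $\det[1,\cdot]$, in normal coordinates at $c$, is at most $C_0r_n^{d+2}$ in absolute value. Here $C_0$ is a large constant.

Consider a flat set that contains a new point, and list its old points first. The absolute determinant is the product of the $d$ distances from each point to the affine hull of its predecessors. By regularity, the factors belonging to old points are at least $n^{-1/d}$ times a positive constant depending on $\zeta$. Hence, for large $n$, some new point lies within $r_n^{1+1/d}$ of the affine hull of its predecessors. The expected number of such sets is at most
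$$C(nr_n^d)^{d+1}r_n^{1/d}\to0.$$
So, with probability tending to one, no flat set contains a new point.

Assume this event, and let $(p',\tau',c')$ be a small inverted triple with $d_{\mathcal M}(p,p')\le5r_n$. By (S3), $|J(p')|\le Cr_n^{d+2}$. By (S2), $p'$ is within $O(r_n^3)$ of the Euclidean convex hull of $\tau'$. Therefore every $d+1$ points of $\tau'\cup\{p'\}$ form a flat set, and so $\tau'\cup\{p'\}=\tau\cup\{p\}$.

Each $u_i$ is at positive distance from the convex hull of the other limiting points. Since $r_n^3=o(r)$, this forces $p'=p$ and $\tau'=\tau$. Step 2 then gives $c'=c$, so the triple is clean.

**Step 4: factorial moments.** Let $N_n'$ be the number of clean triples. Distinct clean triples have disjoint balls and involve disjoint sets of observations. To compute the $k$th factorial moment, apply the change of variables of Lemma S1 and Step 1 to each of $k$ triples.

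The probability that the remaining points avoid the balls $\mathcal B_1,\dots,\mathcal B_k$ is $\{1-\sum_lF(\mathcal B_l)\}^{n-k(d+2)}$. After division by $\mu_n^k$, the integrand is thus dominated by a product of functions of the form (S5).

For almost every $(\zeta_1,\dots,\zeta_k)$, the centers $c_l$ are distinct. Steps 2 and 3 then apply to each triple separately, and the integrand converges to $\prod_lg(\zeta_l)$. Hence
$$\mathrm E\{N_n'(N_n'-1)\cdots(N_n'-k+1)\}=(\lambda^k+o(1))\mu_n^k,\qquad k\ge1.\tag{S8}$$

**Step 5: conclusion.** On $\mathcal E$, the identity in Theorem 1 shows that every ambiguous row has an inverted triple.

Conversely, a point $p$ with a clean triple $(p,\tau,c)$ has exactly one inverted triple, and therefore exactly three triples. At most two of them use $\tau$. So $p$ has two or three weight vectors.

Thus $N_n'\le N_n\le I_n$ on $\mathcal E$. Also $N_n,N_n'\le n$, and $n\Pr(\mathcal E^c)=o(\mu_n)$. By (S6) and (S8),
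$$\mathrm E|N_n-N_n'|=o(\mu_n),$$
which gives the formula for $\mathrm EN_n$.

For $d\le5$, we have $\mu_n\to0$, and (i) follows from
$$\mathrm EN_n'-\tfrac12\mathrm E\{N_n'(N_n'-1)\}\le\Pr(N_n'\ge1)\le\mathrm EN_n'.$$
For $d=6$, we have $\mu_n=1$, and (S8) gives (ii) by the method of moments. For $d\ge7$, the cases $k=1,2$ give $N_n'/\mu_n\to\lambda$ in $L^2$, which proves (iii). ∎

### S5 Proof of Theorem 3

Take $\mathcal A=\mathcal M$. By Schur's lemma, the sectional curvatures are not all equal at some point, so $\lambda>0$.

The rows can be selected separately. Therefore $n(T^+-T^-)$ is the sum, over the rows, of the ranges of their contributions. Each range is at most one and vanishes for an unambiguous row. Theorem 2 gives the upper bound.

For the lower bound, condition on the unlabeled sample and work on $\mathcal E$. Under the null, the labels are assigned uniformly at random. Let $(p,\tau,c)$ be clean, with weights $w$. Without looking at the labels, choose a second weight vector $w'$ of $p$, supported on $\tau'\ne\tau$, and a point $x\in\tau\setminus\tau'$.

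The difference $X=\sum_j(w_j-w_j')I(\delta_j=\delta_p)$ depends on at most $2d+3$ labels. Flipping the label of $x$ changes $X$ by the weight of $x$ in $w$. So some pattern of these labels gives $|X|\ge\frac12\min_iw_i$, where the minimum is over $\tau$. Since $\kappa\in(0,1)$, every pattern has probability at least some fixed $\epsilon>0$. Hence
$$n\,\mathrm E(T^+-T^-)\ge\frac\epsilon2\,\mathrm E\sum_{\rm clean}\min_iw_i-n\Pr(\mathcal E^c).$$
By the dominated convergence argument of Section S4, the expectation on the right is asymptotic to $\mu_n\int g\min_iw_i\,d\zeta$. This integral is positive. ∎

### S6 Proof of Theorem 4

Let $M_n'$ count the small triples whose weight vector is not $w^*$. By Theorem 1, on $\mathcal E$ we have $M_n\le M_n'\le M_n+2I_n$. Moreover, $\mathrm EI_n=o(n^{1-2/d})$, by (S6) for $d\ge3$ and because $I_n=0$ for $d=2$. It therefore suffices to compute $\mathrm EM_n'$.

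**Comparison of two balls.** Use normal coordinates at $p$, and put $v=\log_pc$ and $\eta(y)=D(v,y)-|y-v|^2/2$. Let $\ell$ be the affine function that agrees with $\eta$ on $\tau$. The geodesic circumball and the Euclidean circumball of $\tau$ are, respectively,
$$\mathcal B=\{\tfrac12|y-v|^2+\eta(y)<\tfrac12r^2\},\qquad\mathcal B^*=\{\tfrac12|y-v|^2+\ell(y)<\tfrac12r^2\}.$$
By linear programming duality, almost surely $w\neq w^*$ if and only if $\mathcal B^*\setminus\mathcal B$ contains an observation within distance $\rho_0$ of $p$.

**Domination.** For $|y|\le4r$, (S1) gives $|\eta|\le Cr^4$, and Cramer's rule gives $|\ell|\le Cr^4/|j_p|$. Fix a large constant $K$.

- If $|j_p|\ge Kr^2$, then $\mathcal B^*\setminus\mathcal B$ lies in a spherical shell of volume at most $Cr^{d+2}/|j_p|$.
- If $|j_p|<Kr^2$, then $|j(u)j_p|\le Cr^4$, by (S3).

Apply Lemma S1 with $H=I(w\ne w^*)$. In both cases,
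$$|j(u)j_p|\,\bar H\le C(nr^{d+2}+r^4).$$
With $r=tn^{-1/d}$, this provides an integrable bound after division by $n^{1-2/d}$.

**The limit.** Fix $(c,t,u,w)$ with $j(u)\neq0$, and identify the tangent spaces at $p$ and $c$ by parallel transport. Then $v/r\to-\bar u$. By (S1), uniformly for bounded $y$,
$$r^{-4}(\eta-\ell)(v+ry)\to\{\hat\phi(y)-\phi(y)\}/6.$$
The radial thickness of $\mathcal B^*\setminus\mathcal B$ in direction $y$ is therefore $r^3[\{\hat\phi(y)-\phi(y)\}_+/6+o(1)]$. Hence
$$\bar H=nf(c)r^{d+2}\Big[\tfrac16\int\{\hat\phi(y)-\phi(y)\}_+\,dy+o(1)\Big].$$
Insert this in Lemma S1 and use $j_p\to j(u)$. The remaining radial integral is
$$\int_0^\infty t^{d^2+2d+1}e^{-\omega_dft^d}dt=\frac{\Gamma(d+2+2/d)}{d\,(\omega_df)^{d+2+2/d}}.$$
Comparison with (2) gives the asserted mean.

**Positivity.** Clearly $\Psi(c)=0$ if $R=0$ at $c$. Otherwise, choose $\bar u$ with $0<|\bar u|<1$ such that $\phi\not\equiv0$. The function $\phi$ is even and vanishes at $\bar u/|\bar u|$, so it is not affine on the sphere.

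Choose $d+2$ generic points of the sphere whose convex hull contains $\bar u$ in its interior. Their lifts to the graph of $\phi$ are affinely independent. Let $u_0,\dots,u_d$ correspond to the upper facet of the lifted simplex that lies above $\bar u$. Then $\hat\phi>\phi$ at the remaining point. By continuity, the integrand in (2) is positive on an open set. ∎
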